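# Robust Learning of Automatic Classes with Ordinal Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan characterised the automatic classes of languages all of whose translations are learnable from positive data. This paper extends their characterisation to every ordinal bound on mind changes. If one fixed text-preserving translation is learnable within a given bound, even by a noncomputable learner, then every translation is learnable within the same bound by a recursive, set-driven and conservative learner. The optimal bounds are exactly the ordinals below $\omega^\omega$. We deduce a characterisation of robust confident learning by recursive learners, which had been left open. Robust learnability and robust confident learnability are shown to be EXPSPACE-complete, and we determine for which ordinal bounds robust learnability is decidable.

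**Keywords.** Inductive inference, robust learning, confident learning, mind changes, automatic structures, Cantor–Bendixson rank.

## 1 Introduction

In Gold's model of learning in the limit [8], a learner reads an enumeration of an unknown language and has to settle on a correct conjecture. One may ask whether success survives a transformation of the objects to be learnt. For classes of recursive functions, this question goes back to a conjecture of Bārzdiņš, refuted by Fulk [7]. Jain, Martin and Stephan [12] found a setting in which it can be asked for languages. Their classes are automatic, so that one finite automaton decides membership in all the languages. Their transformations, called translators, are first-order definable operators that respect the inclusions and noninclusions of the class. Their general theorem [12, Theorem 17] describes, in terms of inclusions, the classes all of whose translations are learnable.

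That theorem does not say how often a learner must revise its conjecture. Freivalds and Smith [6] measured this by an ordinal which the learner has to decrease at each revision; see [1] for the case of languages. A closely related requirement is confidence, that is, convergence even on data from outside the class. For confidence, [12, Theorem 30] treats only learners that need not be computable, and the recursive case is posed there as an open problem. The same paper proposes a study of complexity issues.

This paper proves a characterisation that covers all ordinal bounds and contains [12, Theorem 17] as the unbounded case. It shows that requiring recursiveness costs nothing, not even one extra mind change. The open problem on confidence is then solved, and the associated decision problems are classified.

Several ideas come from earlier work. The translator on which everything is tested is taken from [12]. Luo and Schulte [16] showed that for noneffective learners, mind change complexity is given by Cantor–Bendixson derivatives; de Brecht and Yamamoto [4] developed this topological view further. Cutting a regular set into parts of finitely many kinds and estimating ranks by natural sums is Delhommé's method [5], which Khoussainov and Minnes [13] used to bound the heights of automatic well-founded partial orders. The main new step is the construction of a recursive ranking with the least possible range, whose validity at an index is witnessed by data only a constant longer than that index.

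Sections 2 and 3 fix the terminology and Section 4 lists the results. Sections 5 and 6 construct the rankings. Section 7 contains the general characterisation, Section 8 treats confidence, and Section 9 deals with decision problems.

## 2 Automatic classes and their translations

Strings are taken over a finite ordered alphabet $\Sigma$, enlarged when convenient. We write $\varepsilon$ for the empty string, $\le_{ll}$ for the length-lexicographic order and $\subset$ for proper inclusion. The convolution $\mathrm{conv}(x_1,\dots,x_r)$ puts strings on parallel tracks and pads the shorter ones. A tuple is identified with its convolution, so its length is that of its longest component. A number $n$ in a tuple is written as $0^n$. A relation is *regular* if a finite automaton recognises its tuples.

A family $(Z_p)$ of languages is *automatic* if its index set and the relation $x\in Z_p$ are regular. An *automatic class* is an automatic family without repetitions.

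**Fact 1 (Hodgson [10]; Khoussainov and Nerode [14]).** *A relation that is first-order definable from regular relations is regular, and an automaton for it can be computed from the definition.*

We also use the following standard form of pumping.

**Fact 2.** *Let $B(p,n)$ be recognised by a nondeterministic automaton with $s$ states, and suppose that $B(p,n+1)$ implies $B(p,n)$. If $B(p,|p|+s)$ holds, then $B(p,n)$ holds for all $n$.*

Indeed, an accepting run repeats a state while reading the last $s$ letters, so $B(p,n)$ holds for infinitely many $n$.

**Definition 3 (Jain, Martin and Stephan [12]).** Let $\mathbf I=(L_i)_{i\in I}$ be an automatic class. Let $\Phi$ be a first-order formula with one free variable, built from regular relations and a unary predicate $X$. Write $\Phi\langle L\rangle$ for the set it defines when $X$ is interpreted as $L$. Then $\Phi$ is a *translator* for $\mathbf I$ if

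- $L\subseteq L'$ implies $\Phi\langle L\rangle\subseteq\Phi\langle L'\rangle$, for arbitrary languages;
- $L_i\not\subseteq L_j$ implies $\Phi\langle L_i\rangle\not\subseteq\Phi\langle L_j\rangle$, for $i,j\in I$.

The family $(\Phi\langle L_i\rangle)_{i\in I}$ is then a *translation* of $\mathbf I$. It is *text-preserving* if every $\Phi\langle L\rangle$ is the union of the sets $\Phi\langle F\rangle$ with $F\subseteq L$ finite.

Thus a translation is an automatic class with the same indices and the same inclusions as $\mathbf I$.

**Example 4 ([12, Example 7]).** The operator $L\mapsto\{k\in I:L\not\subseteq L_k\}$ yields a text-preserving translation, which we denote by $\mathbf I^{nc}$.

## 3 Learners and counters

A *text* for $L$ is an infinite sequence of strings and pause symbols in which exactly the strings of $L$ occur. The set of strings in a finite sequence $\sigma$ is denoted by $\mathrm{rng}(\sigma)$. We call $\sigma$ a sequence *for* $L$ if $\mathrm{rng}(\sigma)\subseteq L$, and a sequence for a class if it is for some member of the class.

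**Definition 5.** Let $\mathbf H=(H_i)_{i\in I}$ be an automatic class. A *general learner* is a partial map $M$ from finite sequences to $I$. It is *recursive* if it is partial recursive with a recursive domain. It *learns* $\mathbf H$ if, for each $i$ and each text for $H_i$, it outputs $i$ on almost all initial segments. Such a learner is

- *set-driven* if $M(\sigma)$ depends only on $\mathrm{rng}(\sigma)$;
- *conservative* if it changes a conjecture $i$ only after seeing a string outside $H_i$;
- *confident* if its conjecture changes only finitely often on every text for any language.

A *tell-tale* for $H_i$ is a finite $F\subseteq H_i$ such that no $j$ satisfies $F\subseteq H_j\subset H_i$. The *tell-tale condition* says that every member of the class has one.

**Fact 6 (Angluin [2]; Jain, Luo and Stephan [11]).** *For an automatic class, learnability by a general learner, learnability by a recursive learner and the tell-tale condition are equivalent.*

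**Definition 7.** A *scale* $W$ is either an ordinal, viewed as the set of smaller ordinals, or the ordered set $\mathbb Q$. A *$W$-counter* for $M$ assigns a value $\kappa(\sigma)\in W$ to every sequence $\sigma$ for the class on which $M$ is defined. Whenever $\tau$ extends $\sigma$ and both have values, we require $\kappa(\tau)\le\kappa(\sigma)$, with strict inequality if $M(\tau)\ne M(\sigma)$.

The scale $\alpha+1$ expresses the mind change bound $\alpha$ of [6]. The scale $\mathbb Q$ imposes no restriction, since one can take $\kappa(\sigma)=-|\sigma|$. When we call an ordinal-valued function recursive, we mean that its values lie below $\omega^\omega$ and are computed in Cantor normal form.

## 4 Overview of the results

The first group of results concerns characterisations.

- Theorem 18 characterises, for each scale $W$, the classes all of whose translations are learnable with a $W$-counter. The answer is the same for recursive and general learners, and for arbitrary and text-preserving translations.
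- Theorem 19 shows that recursive learners also attain the optimal bound for a single automatic class.
- Theorem 22 characterises robust confident learning by recursive learners. Together with Example 20, it shows that the optimal ordinal scales are exactly those below $\omega^\omega$.

The second group concerns the difficulty of testing these conditions.

- Theorem 23 shows that learnability and confident learnability are PSPACE-complete, while their robust versions are EXPSPACE-complete.
- Theorem 25 shows that robust learnability with a $W$-counter is undecidable exactly when $\omega\cdot2\le W<\omega^\omega$.

## 5 Rankings and heights

Throughout Sections 5 and 6, $\mathbf H=(H_i)_{i\in I}$ is a fixed automatic class. Put
$$H_i[n]=\{x\in H_i:|x|<n\},\qquad N(i,n)=\{j\in I:H_i[n]\subseteq H_j\},$$
and $N^\circ(i,n)=N(i,n)\setminus\{i\}$. Give $I$ the topology generated by the sets $\{j:x\in H_j\}$. The sets $N(i,n)$ form a decreasing base of open neighbourhoods of $i$.

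**Definition 8.** A *ranking* is a map $\rho$ from $I$ into a scale such that every $i$ has an $n$ with $\rho(j)<\rho(i)$ for all $j\in N^\circ(i,n)$.

If $H_j\subset H_i$, then $i$ lies in every $N^\circ(j,n)$. So every ranking satisfies
$$H_j\subset H_i\ \Longrightarrow\ \rho(i)<\rho(j).\tag{1}$$
In particular, for $i$ and $n$ as in Definition 8, $H_i[n]$ is a tell-tale.

For $X\subseteq I$, let $X^{(0)}=X$, obtain $X^{(\alpha+1)}$ by removing the isolated points of the subspace $X^{(\alpha)}$, and take intersections at limits. The set $X$ is *scattered* if some $X^{(\alpha)}$ is empty, or equivalently, if each nonempty subset of $X$ has an isolated point. The least such $\alpha$ is the *height* $\mathrm{ht}(X)$. The *rank* $\mathrm{rk}_X(i)$ is the $\alpha$ with $i\in X^{(\alpha)}\setminus X^{(\alpha+1)}$. If $I$ is scattered, then $\mathrm{rk}_I$ is a ranking, so the tell-tale condition holds.

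We use the usual rules for derivatives. They are monotone in $X$, each $I^{(\alpha)}$ is closed, $(X^{(\alpha)})^{(\beta)}=X^{(\alpha+\beta)}$, and $(X\cap U)^{(\alpha)}=X^{(\alpha)}\cap U$ for open $U$. Hence $X^{(\alpha)}\setminus X^{(\alpha+\beta)}$ has height at most $\beta$.

The next lemma is essentially known [4, 16]; we prove it in our conventions.

**Lemma 9.** *Let $W$ be an ordinal.*

1. *If a general learner learns $\mathbf H$ with a $W$-counter, then there is a ranking into $W$.*
2. *If there is a ranking into $W$, then $I^{(W)}=\varnothing$.*
3. *If a general learner learns $\mathbf H$ confidently, then $I$ is scattered.*

**Proof.** 1. Let $\rho(i)$ be the least value $\kappa(\sigma)$ over the sequences $\sigma$ for $H_i$ with $M(\sigma)=i$, and let $\sigma_i$ attain it. If $j\ne i$ and $\mathrm{rng}(\sigma_i)\subseteq H_j$, then $\sigma_i$ extends to a sequence $\tau$ for $H_j$ with $M(\tau)=j$. Thus $\rho(j)\le\kappa(\tau)<\rho(i)$.

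2. By induction, every $i\in I^{(\alpha)}$ has $\rho(i)\ge\alpha$. For the successor step, note that if $i\in I^{(\alpha+1)}$, then every $N^\circ(i,n)$ meets $I^{(\alpha)}$.

3. Suppose that a nonempty $J\subseteq I$ has no isolated point. A sequence for $H_i$, with $i\in J$, is then also a sequence for $H_j$ for some $j\in J\setminus\{i\}$. It can be extended within $H_j$ until $M$ outputs $j$. Repeating this produces a text with infinitely many mind changes. □

Let $\oplus$ be the natural sum of ordinals, which adds the coefficients of Cantor normal forms. It is strictly increasing in each argument, and the ordinals below $\omega^e$ are closed under it.

**Lemma 10.** *Let $I$ be scattered and $X,Y\subseteq I$.*

1. *For $i\in X$, we have $\mathrm{rk}_X(i)=\min_n\mathrm{ht}(X\cap N^\circ(i,n))$.*
2. *$\mathrm{ht}(X\cup Y)\le\mathrm{ht}(X)\oplus\mathrm{ht}(Y)$. In particular, the sets of height below $\omega^e$ are closed under finite unions.*

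**Proof.** 1. If $i$ has rank $\beta$, then $N(i,n)\cap X^{(\beta)}=\{i\}$ for some $n$, and $X\cap N^\circ(i,n)$ has height at most $\beta$.

Conversely, suppose that $\mathrm{ht}(X\cap N^\circ(i,n))\le\delta$. Increase $n$ until $H_i[n]$ is a tell-tale. Every $j\in N^\circ(i,n)$ then has $H_j\not\subseteq H_i$, so $N^\circ(i,n)$ is open. It is therefore disjoint from $X^{(\delta)}$, and $i\notin X^{(\delta+1)}$.

2. Use induction on $\gamma=\mathrm{ht}(X)\oplus\mathrm{ht}(Y)$. Let $i\in X\cup Y$, say $i\in X$. By part 1, some $n$ has $\mathrm{ht}(X\cap N^\circ(i,n))<\mathrm{ht}(X)$. By induction, $(X\cup Y)\cap N^\circ(i,n)$ has height below $\gamma$. So $\mathrm{rk}_{X\cup Y}(i)<\gamma$. □

We now adapt the decomposition of [5, 13] to this topology. Fix a complete deterministic automaton $\mathcal B$ for the relation $\{(i,j,n):i\in I,\ j\in N(i,n)\}$. Put $\Delta(u)=\mathrm{conv}(u,u,0^{|u|})$, and call the state reached on $\Delta(u)$ the *type* of $u$. We have
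$$\mathrm{conv}(uv,uw,0^{|u|+m})=\Delta(u)\,\mathrm{conv}(v,w,0^m).$$
So if $u$ and $u'$ have the same type, then $uv\mapsto u'v$ maps $I\cap u\Sigma^*$ onto $I\cap u'\Sigma^*$ and matches their basic neighbourhoods. It is a homeomorphism, and therefore preserves heights.

Let $(Z_p)$ be an automatic family of subsets of $I$, and fix a complete deterministic automaton for the pairs $(p,j)$ with $j\in Z_p$. For a state $q$, let $S_q$ consist of those $v$ for which $\mathrm{conv}(\varepsilon,v)$ is accepted from $q$. For $|u|=|p|$, let $q(p,u)$ be the state reached on $\mathrm{conv}(p,u)$. Then
$$Z_p=\{j\in Z_p:|j|<|p|\}\ \cup\bigcup_{|u|=|p|}uS_{q(p,u)}.\tag{2}$$
Call $uS_{q(p,u)}$ a *part* of $Z_p$. Its *signature* is the pair formed by $q(p,u)$ and the type of $u$. There are finitely many signatures, and parts with the same signature are homeomorphic.

**Lemma 11.** *Let $I$ be scattered.*

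1. *For an automatic family $(Z_p)$ of subsets of $I$ and $e\in\mathbb N$, the set $\{p:\mathrm{ht}(Z_p)<\omega^e\}$ is regular.*
2. *$\mathrm{ht}(I)<\omega^\omega$.*
3. *If $X\subseteq I$ is regular, then so is every $X^{(\alpha)}$.*

**Proof.** 1. For $e=0$, the condition says that $Z_p$ is empty. Let $e\ge1$. Finite sets have finite height. So by (2) and Lemma 10, the condition says that all parts of $Z_p$ have height below $\omega^e$. This means that their signatures lie in a certain finite set, and Fact 1 applies.

2. Otherwise, for each $e\ge1$, some point has rank $\omega^e$. By Lemma 10, some member of the automatic family $(N^\circ(i,n))$ has height $\omega^e$, and so does one of its parts. This would require infinitely many signatures.

3. By Lemma 10, $X^{(\omega^e)}$ consists of those $i\in X$ with $\mathrm{ht}(X\cap N^\circ(i,n))\ge\omega^e$ for all $n$. It is regular by part 1 and Fact 1. Every $\alpha<\omega^\omega$ is a finite sum of such powers, and all later derivatives are empty. □

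The lemma asserts only that the automata exist. They will be used as finite data built into a program.

## 6 Recursive rankings

Let $c_0$ bound the number of states of $\mathcal B$ and of a nondeterministic automaton for "$H_i[n]$ is not a tell-tale for $H_i$". Fact 2 gives the following two properties.

- (T) If $H_i$ has a tell-tale, then $H_i[|i|+c_0]$ is one.
- (U) If $|j|\le|i|$ and $j\in N(i,|i|+c_0)$, then $H_i\subseteq H_j$.

Write $i\to_c j$ if $j\in N^\circ(i,|i|+c)$. Let $\prec_c$ be the transitive closure of $\to_c$, and $\preceq_c$ its reflexive and transitive closure. These relations shrink as $c$ grows.

**Lemma 12.** *Assume the tell-tale condition and let $c\ge c_0$.*

1. *If $j_0\to_c\dots\to_c j_r$ and no $j_k$ is shorter than $j_0$, then $j_r\in N(j_0,|j_0|+c)$.*
2. *The relation $\prec_c$ is irreflexive.*
3. *We have $i\preceq_c j$ iff some $m\in I$ satisfies $|m|\le|i|$, $H_i\subseteq H_m$ and $j\in N(m,|m|+c)$.*

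*In particular, $\prec_c$ is a regular strict partial order.*

**Proof.** 1. If $H_{j_0}[|j_0|+c]$ is contained in $H_{j_k}$, then it is contained in $H_{j_k}[|j_k|+c]$, and hence in $H_{j_{k+1}}$.

2. Consider a cycle $j_0\to_c\dots\to_c j_r\to_c j_0$ with $j_0$ of minimal length. By part 1 and (T), $H_{j_r}$ contains a tell-tale for $H_{j_0}$. By (U), $H_{j_r}\subseteq H_{j_0}$. Thus $j_r=j_0$, contradicting $j_r\to_c j_0$.

3. Such an $m$ gives $i\preceq_c m\preceq_c j$. For the converse, use induction along a path from $i$, starting with the witness $m=i$. Suppose that $m$ is a witness for $j$ and that $j\to_c j'$. If $|j|\ge|m|$, then $H_m[|m|+c]\subseteq H_j[|j|+c]\subseteq H_{j'}$, so $m$ is a witness for $j'$. If $|j|<|m|$, then $H_m\subseteq H_j$ by (U), so $j$ is a witness for $j'$. □

For the next definition and the two lemmas after it, assume that $I$ is scattered.

**Definition 13.** A *sort* is a pair $(S,e)$, where $S$ is a regular set and $e\in\mathbb N$ is called the *exponent*. A *piece* of this sort is a set $uS\subseteq I$ of height at most $\omega^e$ such that $H_j[|u|]$ is the same for all $j\in uS$. A piece is always specified by $u$ and its sort.

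**Lemma 14.** *Let $(Z_p)$ be an automatic family of subsets of $I$ and let $e\in\mathbb N$. There are finitely many sorts of exponent $e$ and an algorithm which, given $p$ with $\mathrm{ht}(Z_p)<\omega^{e+1}$, lists finitely many pieces of these sorts with union $Z_p$.*

**Proof.** Take a deterministic automaton for the pairs $(j,x)$ with $x\in H_j$. Classify strings $v$ by the set of states from which it accepts $\mathrm{conv}(v,\varepsilon)$. This gives a finite partition $\mathcal T$ of $\Sigma^*$ into regular sets. If $v,v'$ lie in the same class and $uv,uv'\in I$, then $H_{uv}[|u|]=H_{uv'}[|u|]$.

For each signature whose parts have height below $\omega^{e+1}$, fix one such part $Y=uS$ and a number $r$ with $\mathrm{ht}(Y)\le\omega^e\cdot r$. The sets
$$Y^{(\omega^e\cdot k)}\setminus Y^{(\omega^e\cdot(k+1))}\qquad(k<r)$$
cover $Y$, have height at most $\omega^e$, and are regular by Lemma 11. Intersect them with the sets $uT$ for $T\in\mathcal T$. This gives a decomposition $S=S_1\cup\dots\cup S_l$ in which every $uS_k$ is a piece of sort $(S_k,e)$. If $u'S$ is any part with the same signature, then $u'$ has the type of $u$, so every $u'S_k$ is also a piece of sort $(S_k,e)$.

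The algorithm stores these finitely many decompositions and applies them to (2). It lists each $j\in Z_p$ with $|j|<|p|$ as a piece of sort $(\{\varepsilon\},e)$. □

**Lemma 15.** *For every sort $(S,e)$ there is $c\ge c_0$ such that, for all pieces $P$ of this sort and all $i\in P$, the set $\{j\in P:i\prec_c j\}$ has height below $\omega^e$.*

**Proof.** By Lemma 11, the relation $\mathrm{ht}(uS\cap N^\circ(m,n))\ge\omega^e$ is regular in $(u,m,n)$. By Fact 2, there is $c_1$ such that, if it fails for some $n$, then it fails for all $n\ge\max(|u|,|m|)+c_1$. Put $c=c_0+c_1$.

Let $P=uS$ be a piece and $i\in P$. Since $\mathrm{rk}_P(i)<\omega^e$, there is $n_0$ such that $Y=P\cap N^\circ(i,n_0)$ has height below $\omega^e$. The set $Y$ contains every $m\in P$ with $H_i\subset H_m$. So by Lemma 12,
$$\{j\in P:i\prec_c j\}\subseteq Y\cup\bigcup_m\bigl(P\cap N^\circ(m,|m|+c)\bigr),$$
where $m$ ranges over the finitely many indices with $|m|\le|i|$ and $H_i\subseteq H_m$. By Lemma 10, it suffices to show that each term has height below $\omega^e$.

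Suppose that $|m|+c_0<|u|$. Then $m\ne i$, so $H_i\subset H_m$. By (T), $H_i$ omits a string of $H_m[|m|+c_0]$. This string is shorter than $u$, so every $H_j$ with $j\in P$ omits it. The term is empty.

Suppose that $|u|\le|m|+c_0$. For large $n$ we have $N^\circ(m,n)\subseteq N^\circ(i,n_0)$: take $n\ge n_0$ and, if $m\ne i$, so large that $H_m[n]\not\subseteq H_i$. Hence $P\cap N^\circ(m,n)$ has height below $\omega^e$ for some $n$. Since $|m|+c\ge\max(|u|,|m|)+c_1$, this holds for $n=|m|+c$. □

Alternating the two lemmas lowers the exponent at each round, and only finitely many sorts ever arise. This is what makes an optimal ranking computable.

**Theorem 16.** *Suppose that $W=\mathbb Q$ and the tell-tale condition holds, or that $W$ is an ordinal and $I^{(W)}=\varnothing$. Then there are a constant $c$ and a recursive map $\rho:I\to W$ such that $i\to_c j$ implies $\rho(j)<\rho(i)$.*

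**Proof.** For $W=\mathbb Q$, take $c=c_0$ and define $\rho$ in length-lexicographic order. Give $j$ a value below those of all earlier $i\prec_c j$ and above those of all earlier $k$ with $j\prec_c k$. This is possible and effective because $\prec_c$ is a regular strict partial order.

Now let $W$ be an ordinal. Using Lemma 11, write $\mathrm{ht}(I)=\omega^{e_1}+\dots+\omega^{e_l}$ with finite exponents. Let $\beta_0=0,\beta_1,\dots,\beta_l$ be the partial sums, and put
$$X_k=I^{(\beta_{k-1})}\setminus I^{(\beta_k)}\qquad(1\le k\le l).$$
Each $X_k$ is regular and, with $u=\varepsilon$, is a piece of sort $(X_k,e_k)$.

*Choice of $c$.* Start with these $l$ sorts. To process a sort $(S,e)$, take a constant $c'$ from Lemma 15. If $e>0$, apply Lemma 14 with exponent $e-1$ to the automatic family of sets $\{j\in uS\cap I:i\prec_{c'}j\}$, indexed by $(u,i)$. Then process the resulting sorts. As the exponents decrease, the procedure ends after finitely many sorts. Take $c\ge c_0$ at least as large as all the constants $c'$.

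The sets $I^{(\beta_k)}$ are closed and regular. By Fact 2, applied to "$N(i,n)$ meets $I^{(\beta_k)}$", we can increase $c$ so that
$$i\notin I^{(\beta_k)}\ \Longrightarrow\ N(i,|i|+c)\cap I^{(\beta_k)}=\varnothing\qquad(1\le k\le l).\tag{3}$$
From now on we omit the subscript $c$.

Let $P$ be a piece of a processed sort with exponent $e$, and let $i\in P$. If $e=0$, then no $j\in P$ satisfies $i\prec j$. If $e>0$, then we can compute a finite list $\mathcal C(P,i)$ of pieces, of processed sorts with exponent $e-1$, which covers $\{j\in P:i\prec j\}$.

*Functions for the pieces.* Define $h_P:I\to\omega^e+1$ by recursion on $e$. If no $i\in P$ satisfies $i\preceq j$, put $h_P(j)=\omega^e$. Otherwise, call the $\le_{ll}$-least such $i$ the *anchor* of $j$. If $e=0$, put $h_P(j)=0$. If $e>0$, put
$$h_P(j)=\omega^{e-1}\cdot g(i)+\bigoplus_{Q\in\mathcal C(P,i)}h_Q(j),\qquad g(i)=\sum_{i'\in P,\ i'<_{ll}i}\bigl(|\mathcal C(P,i')|+1\bigr).$$
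By Fact 1, one can decide whether $j$ has an anchor and find it. So $h_P(j)$ is computable from $P$ and $j$.

The natural sum is at most $\omega^{e-1}\cdot|\mathcal C(P,i)|$. Hence an index with an anchor has a value below $\omega^e$, and a strictly smaller anchor gives a strictly smaller value. Every member of $P$ has an anchor. We claim that
$$j\prec j'\ \Longrightarrow\ h_P(j')\le h_P(j),\quad\text{with strict inequality if }j'\in P.\tag{4}$$

Use induction on $e$. The claim is immediate if $j$ has no anchor. If $j$ has anchor $i$, then $i\prec j'$, so $j'$ has an anchor $i'\le_{ll}i$. Only the case $i'=i$ remains. For $e=0$, both values are $0$, and $i\prec j'$ excludes $j'\in P$. For $e>0$, the induction hypothesis shows that no summand $h_Q$ increases. If moreover $j'\in P$, then $j'$ lies in some $Q\in\mathcal C(P,i)$, and that summand strictly decreases. This proves (4).

*The ranking.* For $j\in X_k$, put $\rho(j)=\beta_{k-1}+h_{X_k}(j)$. This map is recursive, and $\beta_{k-1}\le\rho(j)<\beta_k\le W$. Suppose that $i\in X_k$ and $i\to j$. By (3), $j\in X_{k'}$ for some $k'\le k$. If $k'<k$, then $\rho(j)<\beta_{k-1}\le\rho(i)$. If $k'=k$, then $\rho(j)<\rho(i)$ by (4). □

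## 7 General characterisation

**Definition 17.** In an automatic class $(L_i)_{i\in I}$, an index $k$ *separates $i$ from $j$* if $L_i\not\subseteq L_k$ and $L_j\subseteq L_k$.

For $\mathbf H=\mathbf I^{nc}$, we have $j\notin N(i,n)$ iff some $k$ with $|k|<n$ separates $i$ from $j$.

**Theorem 18.** *For an automatic class $\mathbf I=(L_i)_{i\in I}$ and a scale $W$, the following are equivalent.*

1. *Every translation of $\mathbf I$ is learnt by a recursive, set-driven and conservative learner with a recursive $W$-counter.*
2. *Every text-preserving translation of $\mathbf I$ is learnt by a general learner with a $W$-counter.*
3. *$\mathbf I^{nc}$ is learnt by a general learner with a $W$-counter.*
4. *There are a map $\rho:I\to W$ and bounds $b_i\in I$ such that, for all distinct $i,j\in I$, either $\rho(j)<\rho(i)$ or some $k\le_{ll}b_i$ separates $i$ from $j$.*
5. *There are a recursive map $\rho:I\to W$ and a constant $c$ such that, for all distinct $i,j\in I$, either $\rho(j)<\rho(i)$ or some $k$ with $|k|<|i|+c$ separates $i$ from $j$.*

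*If $W$ is an ordinal, then these conditions hold iff $I^{(W)}=\varnothing$ in the topology of $\mathbf I^{nc}$, and the learners in 1 can be taken confident.*

**Proof.** The implications from 1 to 2, from 2 to 3 and from 5 to 4 are immediate.

Condition 4 says that $\rho$ is a ranking for $\mathbf I^{nc}$. If $W=\mathbb Q$, then each of 3 and 4 gives the tell-tale condition for $\mathbf I^{nc}$, by Fact 6 and (1) respectively. If $W$ is an ordinal, then each gives $I^{(W)}=\varnothing$, by Lemma 9. From either conclusion, Theorem 16 yields 5.

Now assume 5, and let $(H_i)_{i\in I}$ be any translation. Call $i$ *eligible* for $\sigma$ if

- $\mathrm{rng}(\sigma)\subseteq H_i$, and
- $\mathrm{rng}(\sigma)\not\subseteq H_k$ for every $k\in I$ with $|k|<|i|+c$ and $L_i\not\subseteq L_k$.

Then
$$i\text{ eligible for }\sigma,\quad j\ne i,\quad\mathrm{rng}(\sigma)\subseteq H_j\quad\Longrightarrow\quad\rho(j)<\rho(i).\tag{5}$$
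Otherwise, a separator $k$ from condition 5 would satisfy $\mathrm{rng}(\sigma)\subseteq H_j\subseteq H_k$, contrary to eligibility.

By (5), at most one index is eligible for $\sigma$. Let $M(\sigma)$ be that index, undefined if there is none, and put $\kappa(\sigma)=\rho(M(\sigma))$. The learner is set-driven, and it is recursive by Fact 1. An eligible index $i$ stays eligible while the data lie in $H_i$, so $M$ is conservative.

The finitely many $k$ in the second clause all satisfy $H_i\not\subseteq H_k$. So on a text for $H_i$, the index $i$ eventually becomes eligible, and $M$ learns the translation. By (5), $\kappa$ is a $W$-counter. Finally, $M$ is undefined on sequences that are not for the class. Hence it is confident when $W$ is an ordinal. □

For $W=\mathbb Q$ we recover [12, Theorem 17]. The first two conditions of that theorem lie between our conditions 1 and 2, and its third is the tell-tale condition for $\mathbf I^{nc}$.

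The method applies equally to a single class.

**Theorem 19.** *If a general learner learns an automatic class with a $W$-counter, then so does a recursive learner with a recursive $W$-counter. If a general learner learns it confidently, then so does a recursive learner.*

**Proof.** Fact 6 or Lemma 9 allows us to apply Theorem 16 to the class $(H_i)_{i\in I}$, with $W=\mathrm{ht}(I)$ for the second assertion. Call $i$ eligible for $\sigma$ if $H_i[|i|+c]\subseteq\mathrm{rng}(\sigma)\subseteq H_i$. Then (5) holds, and the argument after (5) gives the learner and its counter. □

By Lemma 11, the least ordinal scale satisfying Theorem 18, if there is one, lies below $\omega^\omega$. Every such ordinal occurs.

**Example 20.** Each $\alpha<\omega^\omega$ is the order type of a regular well-order $\sqsubseteq$ on a regular set $I$ [14]. Put $L_i=\{j\in I:i\sqsubseteq j\}$, and let $\rho(i)$ be the position of $i$. The successor of $i$ separates $i$ from all later indices, so condition 4 holds for $W=\alpha$. By (1), every ranking is strictly increasing along $\sqsubseteq$. So no smaller ordinal suffices.

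## 8 Confident learning

For confidence, a suitable constant $c$ can be computed from the class. We show this by extracting a finite pattern from an infinite path, in the spirit of the analysis of infinite cliques in automatic graphs [15].

Return to an arbitrary automatic class $\mathbf H$ and its automaton $\mathcal B$, with $s$ states and initial state $p_0$. A *loop pattern* consists of states $p,p',q$, an accepting state $f$, and strings $u,a,b,d,t$ with $b\ne\varepsilon$ and $|t|\le|a|$, such that
$$p_0\xrightarrow{\Delta(u)}p\xrightarrow{\Delta(a)}p'\xrightarrow{\Delta(b)}p'\xrightarrow{\Delta(d)}p,$$
$$p\xrightarrow{\mathrm{conv}(t,a,0^{|a|})}q\xrightarrow{\mathrm{conv}(\varepsilon,b,0^{|b|})}q\xrightarrow{\mathrm{conv}(\varepsilon,dt,\varepsilon)}f.$$

**Lemma 21.** *For $c=\max(c_0,s^2)$, the following are equivalent.*

1. *$I$ is scattered.*
2. *The tell-tale condition holds and there is no loop pattern.*
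3. *There is no infinite path along $\to_c$.*

**Proof.** Assume 1. The tell-tale condition was noted in Section 5. Suppose that there is a loop pattern, and let $J=\{wt:w\text{ has type }p\}$. This set contains $ut$. If $w$ has type $p$ and $m\ge1$, then $w'=wab^md$ also has type $p$, and $\mathcal B$ accepts $(wt,w't,|wab^m|)$. Thus $wt\in I$ and $w't\in J\cap N^\circ(wt,|wab^m|)$. Since $m$ is arbitrary, $J$ has no isolated point. This contradiction proves 2.

Assume 2, and suppose that there is an infinite path. By Lemma 12, its terms are distinct, so their lengths tend to infinity. Keep the terms that are no longer than any later term. By Lemma 12 again, we obtain an infinite sequence with
$$i_n\in N(i_m,|i_m|+c)\qquad(m<n).$$
This property passes to subsequences.

By König's lemma, there is an infinite word $\xi$ each of whose prefixes begins infinitely many $i_n$. Write $i_n=w_nt_n$, where $w_n$ is the longest common prefix of $i_n$ and $\xi$. After passing to a subsequence, we may assume that

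- $|w_n|$ tends to infinity;
- all $w_n$ have the same type $p$;
- the set of states from which $\mathcal B$ accepts $\mathrm{conv}(\varepsilon,t_n,\varepsilon)$ does not depend on $n$.

Put $u=w_0$ and $t=t_0$, and choose $n$ with $|w_n|\ge|ut|+c$. For each prefix $y$ of $w_n$ with $|ut|\le|y|\le|ut|+c$, record the states reached on $\Delta(y)$ and on $\mathrm{conv}(ut,y,0^{|y|})$. There are more than $s^2$ such prefixes. So two of them, $ua$ and $uab$, give the same pair $(p',q)$.

Write $w_n=uabd$. Since $i_n\in N(ut,|uab|)$, the string $\mathrm{conv}(\varepsilon,dt_n,\varepsilon)$ is accepted from $q$. By the third assumption, so is $\mathrm{conv}(\varepsilon,dt,\varepsilon)$. We have found a loop pattern, and this contradiction proves 3.

Finally, a nonempty set without isolated points contains an infinite path along $\to_c$. So 3 implies 1. □

The next theorem answers the question raised in [12, Sections 9 and 12].

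**Theorem 22.** *From an automatic class $\mathbf I=(L_i)_{i\in I}$ one can compute a number $c$ such that the following are equivalent.*

1. *Every translation of $\mathbf I$ is confidently learnable by a recursive learner.*
2. *Every text-preserving translation of $\mathbf I$ is confidently learnable by a general learner.*
3. *The conditions of Theorem 18 hold for some ordinal $W<\omega^\omega$.*
4. *For every infinite sequence $i_0,i_1,\dots$ of indices in which consecutive terms differ, there are $n$ and $k$ such that $|k|<|i_n|+c$ and $k$ separates $i_n$ from $i_{n+1}$.*

**Proof.** Take the constant of Lemma 21 for $\mathbf I^{nc}$; it is computable by Fact 1. By that lemma, 4 holds iff $I$ is scattered in the topology of $\mathbf I^{nc}$. Scatteredness implies 3 by Lemma 11 and Theorem 18, and 3 implies 1 by Theorem 18. Clearly 1 implies 2, and 2 implies scatteredness by Lemma 9. □

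## 9 Deciding robust learnability

In this section, a class is given by deterministic automata for its index set and its membership relation. The alphabet is part of the input. We use three known results.

- Universality of nondeterministic finite automata is PSPACE-complete [17].
- Given a nondeterministic automaton for a relation $R\subseteq\Gamma^*\times\Gamma^*$, it is EXPSPACE-complete to decide whether $\exists w\,\forall z\,R(w,z)$ [9, Theorem 2.7].
- It is undecidable whether a finite set of Wang tiles can tile the plane [3].

**Theorem 23.**

1. *It is PSPACE-complete to decide whether an automatic class is learnable, and whether it is confidently learnable.*
2. *It is EXPSPACE-complete to decide whether all its translations are learnable, and whether they are all confidently learnable.*

**Proof.** *Upper bounds.* Failure of $H_i[n]\subseteq H_j$ or of $H_j\subseteq H_i$ is recognised by a nondeterministic automaton of polynomial size, which guesses a counterexample. By the subset construction, $\mathcal B$ can be chosen with states of polynomial bit length and simulated in polynomial space. The same holds for a nondeterministic automaton for "$H_i[n]$ is not a tell-tale", which guesses $j$. In particular, $c_0$ has polynomially many bits.

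By (T), the tell-tale condition fails iff the latter automaton accepts some $(i,|i|+c_0)$. This is tested by guessing $i$ letter by letter and using a binary counter. To find a loop pattern, guess its states and the state reached from $q$ on $\mathrm{conv}(\varepsilon,d,\varepsilon)$. Then guess $u$, $b$, $d$ and the pair $(t,a)$ letter by letter, following at most three runs at a time. By Savitch's theorem, both tests lie in PSPACE. They decide learnability by Fact 6. They decide confident learnability by Lemma 21, since this property is equivalent to scatteredness by Lemma 9 and the proof of Theorem 19.

An automaton for $\mathbf I^{nc}$ can be constructed in exponential time. By Theorems 18 and 22, applying the tests to it gives the upper bounds in 2.

In both reductions below, indices and elements are tuples with a tag, coded by convolution. Membership is a Boolean combination of a fixed number of tests for format, equality, order and being an accepting run. So deterministic automata for the classes can be built in polynomial time.

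*Lower bound in 1.* Given an automaton $\mathcal A$ over $\Gamma$, take for $w\in\Gamma^*$ and $n\in\mathbb N$ the languages $T_w=\{\mathsf a(w,m):m\in\mathbb N\}$ and
$$A_{w,n}=\{\mathsf a(w,m):m\le n\}\cup\{\mathsf r(w,n,\pi):\pi\text{ is an accepting run on }w\}.$$
If $\mathcal A$ is universal, then each $A_{w,n}$ has an element belonging to no other language. Assigning $0$ to each $A_{w,n}$ and $1$ to each $T_w$ is then a ranking, so the class is confidently learnable. If $\mathcal A$ rejects $w$, then $T_w$ has no tell-tale.

*Lower bound in 2.* Let $\mathcal A$ recognise $R$. Use elements $\mathsf a(w,n)$, $\mathsf t(w)$, $\mathsf p(w,z)$ and $\mathsf r(w,z,\pi)$, where $\pi$ is an accepting run on $(w,z)$. Let $U_w$ contain all elements with first argument $w$. Let $R_w$ contain its $\mathsf r$-elements, and $R_{w,z}$ those with second argument $z$. The class consists of the languages
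$$\begin{aligned}
A_{w,n}&=R_w\cup\{\mathsf a(w,n)\},\\
T_w&=R_w\cup\{\mathsf a(w,n):n\in\mathbb N\}\cup\{\mathsf t(w)\},\\
K_{w,z,m}&=(R_w\setminus R_{w,z})\cup\{\mathsf a(w,n):n\ge m\}\cup\{\mathsf p(w,z)\},\\
E_{w,z}&=T_w\cup\{\mathsf p(w,z'):z'\ge_{ll}z\}\cup\textstyle\bigcup_{w'>_{ll}w}U_{w'}.
\end{aligned}$$

Suppose that some $w$ satisfies $R(w,z)$ for all $z$. Then no $K_{w,z,m}$ contains $A_{w,n}$, so the only language separating $T_w$ from $A_{w,n}$ is $A_{w,n}$ itself. Since $A_{w,n}\subset T_w$ for all $n$, (1) shows that condition 4 of Theorem 18 fails even for $\mathbb Q$. So some translation is not learnable.

Suppose instead that every $w$ has a $z_w$ with $R_{w,z_w}=\varnothing$. Well-order the class first by $w$, length-lexicographically. For fixed $w$, start with the blocks $E_{w,z},K_{w,z,0},K_{w,z,1},\dots$, in length-lexicographic order of $z$. After all these blocks put $T_w,A_{w,0},A_{w,1},\dots$. In the following table, $^+$ denotes the length-lexicographic successor.

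| Language | Separators |
|---|---|
| $E_{w,z}$ | $K_{w,z,0}$ and $E_{w,z^+}$ |
| $K_{w,z,m}$ | $K_{w,z,m+1}$ and $E_{w,z^+}$ |
| $T_w$ | $K_{w,z_w,0}$ and $E_{w^+,\varepsilon}$ |
| $A_{w,n}$ | $K_{w,z_w,n+1}$ and $E_{w^+,\varepsilon}$ |

In each row, the language on the left is contained in neither separator, while every later language is contained in one of them. So position in the well-order satisfies condition 4 of Theorem 18, and all translations are confidently learnable. As EXPSPACE is closed under complement, both problems are hard for it. □

To treat fixed ordinal bounds, we need an auxiliary construction.

**Lemma 24.** *From a nonempty finite set of Wang tiles one can compute a regular strict partial order $(G,<)$ on an infinite regular set, in which comparable strings have equal length, such that $G$ has arbitrarily long chains iff the tiles can tile the plane.*

**Proof.** A *row* is a nonempty string of horizontally matching tiles. A *block* is a nonempty sequence of rows, and a *frame* is a nonempty sequence of blocks, written as one string with separators. An element $x\in G$ is a frame with the following annotations on further tracks:

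- one marked tile in each row, such that the marked tiles in consecutive rows of a block match vertically;
- one marked row in each block;
- a partition of the sequence of blocks into nonempty intervals, called $x$-intervals.

For $x,y$ with the same frame, say that a $y$-interval has *offset* $\eta$ from $x$ if, in each of its rows, the mark of $y$ is exactly $\eta$ places to the right of the mark of $x$. Put $x<y$ if the frames agree, the marked row of $y$ comes after that of $x$ in every block, and every $x$-interval contains both a $y$-interval of offset $0$ and a $y$-interval of offset $1$.

A finite automaton can check these conditions. The marked rows make the relation irreflexive. Suppose that $x<y<z$ and $\eta\in\{0,1\}$. Each $x$-interval contains a $y$-interval of offset $\eta$ from $x$, which contains a $z$-interval of offset $0$ from $y$. The latter has offset $\eta$ from $x$. So the relation is transitive.

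Given a chain $x_1<\dots<x_n$, choose nested intervals, one for each $x_a$, each after the first having offset $1$ from the preceding element. A block in the last interval has at least $n$ rows. In each of them the $n$ marks are consecutive, so the marked tiles contain a correctly tiled $n\times n$ square.

Conversely, take a correctly tiled square of side $n+1$. Form a frame from $2^n$ copies of it, indexed by the strings $v\in\{0,1\}^n$ in lexicographic order. For $1\le a\le n$, let $x_a$ mark row $a$ and column $1+v_1+\dots+v_a$ in copy $v$. Its intervals consist of the copies that agree in their first $a$ bits. For $a<b$, extending these bits by $\eta0^{b-a-1}$ gives an $x_b$-interval of offset $\eta$. Thus $x_1<\dots<x_n$.

By compactness, the plane can be tiled iff all finite squares can. □

**Theorem 25.** *Fix a scale $W$. The problem whether a given automatic class satisfies the conditions of Theorem 18 is*

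1. *decidable if $W<\omega\cdot2$;*
2. *undecidable if $\omega\cdot2\le W<\omega^\omega$;*
3. *EXPSPACE-complete if $W\ge\omega^\omega$ or $W=\mathbb Q$.*

*For finite $W$, only finite classes satisfy the conditions.*

**Proof.** Part 3 follows from Theorems 18, 22 and 23.

For part 1, work in the topology of $\mathbf I^{nc}$. We show by induction that $I\setminus I^{(r)}$ is finite for each $r\in\mathbb N$, which also proves the last assertion. Suppose that $K=I\setminus I^{(r)}$ is finite and that $I^{(r)}$ has infinitely many isolated points. Choose an infinite set $J$ of them on which $\{k\in K:L_j\subseteq L_k\}$ does not depend on $j$.

Fix $i\in J$ and $n$ with $N(i,n)\cap I^{(r)}=\{i\}$. For each $j\in J\setminus\{i\}$, some $k$ with $|k|<n$ separates $i$ from $j$. By the choice of $J$, we have $k\in I^{(r)}$. Since $k$ lies in every neighbourhood of the isolated point $j$, it equals $j$. So all these $j$ are shorter than $n$, a contradiction.

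Thus every point outside $I^{(\omega)}$ has a finite neighbourhood. The converse also holds: a nonempty finite set has an isolated point, namely any index of a maximal language, so finite sets have finite height. Hence $I^{(\omega)}$ consists of those $i$ for which every $N(i,n)$ contains arbitrarily long strings. This is a first-order definition, and each single derivative is first-order definable too. So emptiness of $I^{(W)}$ is decidable for $W<\omega\cdot2$.

For part 2, let $(Q,<)$ be an infinite well-founded regular partial order. Write $r(q)$ for the usual well-founded rank, and put $h(Q)=\sup_q(r(q)+1)$. With new elements $\mathsf p(q)$, form the automatic class of the languages
$$L_q=\{q'\in Q:q\le q'\},\qquad K_q=(Q\setminus\{q\})\cup\{\mathsf p(q)\},$$
$$D_q=Q\cup\{\mathsf p(q'):q'\in Q,\ q\le_{ll}q'\}.$$
We claim that its least ordinal scale is $\omega+h(Q)$.

List $Q$ length-lexicographically as $q_0,q_1,\dots$. Give $D_{q_n}$ the value $2n$, give $K_{q_n}$ the value $2n+1$, and give $L_q$ the value $\omega+r(q)$. Condition 4 of Theorem 18 holds for the following reasons.

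- $D_{q_{n+1}}$ separates both $D_{q_n}$ and $K_{q_n}$ from all languages of value at least $2n+2$.
- $K_{q_n}$ separates $D_{q_n}$ from $K_{q_n}$.
- $K_q$ separates $L_q$ from every other $L_{q'}$ with $r(q')\ge r(q)$, since then $q\notin L_{q'}$.

Conversely, the $D_{q_n}$ form a descending chain above every $L_q$. By (1) and induction on $r(q)$, any ordinal ranking gives $L_q$ a value of at least $\omega+r(q)$. This proves the claim.

Now write $W=\omega+\gamma$. As $\gamma$ is infinite and below $\omega^\omega$, we have $\gamma=\mu+\omega^{e+1}+m$ with $\mu<\omega^\omega$ and $e,m\in\mathbb N$. Given a tile set, take $G$ from Lemma 24. It is well founded, and $h(G)$ is $\omega$ if the plane can be tiled and finite otherwise.

Let $Q$ be the ordered sum of three regular orders: a well-order of type $\mu$, the order $G$ with each point replaced by a well-order of type $\omega^e$, and a chain of $m+1$ points. Then
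$$h(Q)=\mu+\omega^e\cdot h(G)+m+1.$$
This equals $\gamma+1$ if the plane can be tiled, and is below $\gamma$ otherwise. So the class built from $Q$ satisfies the conditions for $W$ iff the plane cannot be tiled. □

## 10 Conclusion

For every ordinal bound on mind changes, robust learnability of an automatic class is determined by its inclusions and can be tested on one text-preserving translation. Recursive learners attain every bound that general learners attain. Robust confident learning amounts to having some bound below $\omega^\omega$. Whether such a bound exists is decidable, but the least one cannot be computed, since all classes built in the proof of Theorem 25(2) have one.

Two questions remain. Our optimal learners use finitely much information about the class that we do not obtain effectively, and we do not know whether an optimal learner can be computed from the automata. Also, although Theorem 18 adds a transfinite family to the criteria for which text-preserving translations suffice, the problem in [12] of describing all such criteria is not settled here.
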